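# The Statistical Price of Training Discrete Energy-Based Models without MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy discrepancy trains an energy-based model from one parallel batch of energy evaluations at perturbed data, and its population loss approaches maximum likelihood as the perturbation grows. We ask whether any method can match the statistical efficiency of maximum likelihood with polynomially many evaluations and without the sequential work of Markov chain Monte Carlo. For black-box energies on $\{0,1\}^d$ the answer is no. Suppose the Gibbs sampler has relaxation time $\tau$ and the energy may be evaluated $B$ times in $T$ rounds. To decide between two nearby models, the best algorithm needs, in the worst case, about $1+\tau/(T\log^2B)$ times as many samples as the likelihood ratio test. This is sharp up to constants for bounded $T$, and up to one factor of $\log B$ for all $T$. We also show that convex losses with $M$ negative samples have optimal worst-case efficiency of order $\min\{1,\log(2M)/d\}$ on rapidly mixing Lipschitz energies, and that energy discrepancy attains it.

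## 1 Introduction

An energy-based model (EBM) specifies a distribution $p\propto\exp(-U)$ without its normalising constant. The likelihood gradient is therefore usually approximated by Markov chain Monte Carlo (MCMC), as in contrastive divergence (Hinton, 2002). With long chains this is nearly efficient (Glaser et al., 2024), but every step of a chain has to wait for the previous one.

Energy discrepancy (ED) removes this dependence (Schröder et al., 2023). Its negative samples are drawn without looking at the energy, so they can all be evaluated at once. Schröder et al. (2024) extend ED to discrete data through heat equations on graphs. They prove that the population loss converges to the negative log-likelihood for large diffusion times, which suggests that maximum likelihood can be approximated without MCMC.

That limit, however, assumes infinitely many negative samples. In the image experiments of the same work, only a very small perturbation gives useful gradients, and ED falls behind long-run contrastive divergence on MNIST. This leaves open whether a better perturbation, loss or learned noise distribution could close the gap, or whether sequential computation is itself necessary.

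We answer this question for black-box energies with the following contributions: 1) We determine the trade-off between samples, evaluations and sequential rounds over all algorithms, up to constants for MCMC-free methods and up to one logarithm in general. With polynomially many evaluations, matching the likelihood takes nearly as many rounds as the relaxation time. 2) We attain the upper bound with a new estimator that weights a branching perturbation with signs. 3) We bound the efficiency of the ED loss with finitely many negative samples, and prove that it is minimax optimal up to constants among convex MCMC-free losses.

## 2 Preliminaries

Let $\mathcal X=\prod_{k=1}^d\{1,\dots,S_k\}$. As in Schröder et al. (2024), each coordinate carries the Laplacian of a complete graph, a cycle or a path. These model uniform, cyclical and ordinal structure. The rate matrix $R$ is a positive combination of these Laplacians, scaled so that $K=I+R$ is a symmetric stochastic matrix. The heat kernel $q_t=\exp(tR)$ applies a Poisson$(t)$ number of steps of $K$. On $\{0,1\}^d$, the kernel $K$ flips one uniformly chosen bit.

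All energies are finite, so $p\propto e^{-U}$ is positive. Let $P$ be the chain that proposes $y\sim K(x,\cdot)$ and accepts with probability $p(y)/(p(x)+p(y))$. On $\{0,1\}^d$ this is the Gibbs sampler. Its Dirichlet form and relaxation time are

$$
\mathcal E_p(f)=\frac12\sum_{x,y}K(x,y)\frac{p(x)p(y)}{p(x)+p(y)}\big(f(x)-f(y)\big)^2,\qquad 
\tau(p)=\sup_f\frac{\operatorname{Var}_pf}{\mathcal E_p(f)} .
$$

Since $\mathcal E_p(f)\le\mathbb E_pf^2$, the spectrum of $P$ lies in $[0,1]$. Product distributions on $\{0,1\}^d$ have $\tau(p)=d$.

The ED loss with $M$ negative samples and stabilisation $w=1$ is

$$
\ell_{t,M}=\log\Big(1+\sum_{j=1}^Me^{U(x)-U(x_j)}\Big),\qquad y\sim q_t(\cdot|x),\quad x_1,\dots,x_M\overset{\text{iid}}\sim q_t(\cdot|y). \tag{1}
$$

We write $|x-y|$ for Hamming distance. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Trading Data for Sequential Computation

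We study the simplest learning problem, a choice between two energies.

**Definition 1 (Black-box model selection).** A pair $(U_0,U_1)$ with distributions $p_0,p_1$ is *admissible* if

$$
\max_x|U_0(x)-U_1(x)|\le1,\qquad \tau(p_0)\le\tau,\qquad \operatorname{TV}(p_0,p_1)\ge\varepsilon .
$$

An algorithm receives $n$ independent samples from $p_0$ or from $p_1$. It evaluates $(U_0,U_1)$ at no more than $B$ points in total, in $T$ rounds. The points of a round may depend arbitrarily on all samples, on earlier answers and on random bits. Let $n^*$ be the least $n$ for which some algorithm names the source with probability at least $2/3$, for every admissible pair and either source.

The likelihood ratio test needs order $\varepsilon^{-2}$ samples. Methods with $T=1$ include ED, pseudo-likelihood, ratio matching, and noise-contrastive estimation with any noise fitted to the data. Larger $T$ includes short-run MCMC.

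**Theorem 1 (Samples, rounds and evaluations).** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal X=\{0,1\}^d$, $\varepsilon\le1/\log\tau$, $B\ge(\tau/\varepsilon)^4$ and $C\log B\le d\le\tau/C$. Then for every $T\ge1$,*

$$
\frac c{\varepsilon^2}\Big(1+\frac{\tau}{T\min\{T,\log B\}\log^2B}\Big)\;\le\; n^*\;\le\;\frac C{\varepsilon^2}\Big(1+\frac\tau{T\log^2B}\Big).
$$

The proof is given in Appendices A.1–A.3. Some condition like $d\ge C\log B$ is necessary, since otherwise the state space could be enumerated.

Take $\varepsilon=1/d$ and $\tau=Cd$, so that the models relax as fast as product distributions, up to a constant. Theorem 1 then has two consequences.

* **MCMC-free methods.** For $T=1$ we have $n^*\asymp\varepsilon^{-2}(1+d/\log^2B)$. Such methods come within a constant factor of the likelihood exactly when $B=e^{\Omega(\sqrt d)}$.
* **Polynomial budgets.** If $B$ is polynomial in $d$, coming within a constant factor requires $\Omega(d/\log^3d)$ rounds, and $O(d/\log^2d)$ rounds suffice.

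The lower bound also applies to parameter estimation. An estimator of $\lambda\in[0,1]$ in the model $(1-\lambda)U_0+\lambda U_1$ with error below $1/2$ solves the selection problem.

### 3.1 Branching Perturbations with Signed Weights

Start with a list containing $x$. At each of $r$ stages, let every point on the list append an independent $K$-neighbour. The resulting $2^r$ points do not depend on $U$. Once they are evaluated, $r$ steps of $P$ can be simulated: at step $j$, propose the stage-$j$ offspring of the current point. This is the prefetching tree of Brockwell (2006).

Contrasting $x$ with the endpoint of this run gains a factor $r$ in efficiency. Signed weights gain $r^2$. With $\mathsf T_k$ the Chebyshev polynomials, define coefficients $c_j$ by

$$
\psi(\lambda)=\frac1{(r+1)^2}\sum_{a,b=0}^r\big(1-\mathsf T_{|a-b|}(\lambda)\big)=\sum_{j=1}^rc_j(\lambda^j-1).
$$

Simulate $9^r$ independent copies $X^i$ of the chain from $x$ for $rT$ steps, and put

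$$
\Psi_f=9^{-r}\sum_{i=1}^{9^r}\sum_{j=1}^rc_j\big(f(X^i_{jT})-f(x)\big).
$$

This takes $T$ rounds and at most $18^rT$ evaluations.

**Proposition 1.** *On every space of Section 2, let $x\sim p$ and $H(f)=\langle f,\psi(P^T)f\rangle_p$, where $P^T$ is the $T$-step kernel. Then $\mathbb E[\Psi_f|x]=\psi(P^T)f(x)$, and*

$$
H(f)\ge\frac1{30}\min\Big\{1,\frac{r^2T}{\tau(p)}\Big\}\operatorname{Var}_pf,\qquad \mathbb E\Psi_f^2\le31H(f).
$$

For a smooth parametric model, take $T=1$ and $f=\nabla_\theta U_\theta$, and average over the acceptance decisions. This gives an unbiased estimating function. Differentiating the unbiasedness identity shows that its sensitivity matrix is given by $H$. Its sandwich covariance is thus at most $930\max\{1,\tau(p)/r^2\}$ times the inverse Fisher information.

### 3.2 Hidden Structure in the State Space

The hard distributions concentrate on a thin random subset of the cube, in the spirit of the manifold hypothesis. Three mechanisms give the lower bound.

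**Hidden edges.** The subset consists of one subcube for each edge of a sparse graph. Traversing an edge costs the Gibbs sampler about $\log^2B$ steps, and costs any algorithm one round.

**Hidden direction.** The graph is a random lift of long paths, so an algorithm cannot tell forward from backward. In $T$ rounds it advances at most about $\min\{T,\sqrt{T\log B}\}$ layers.

**Hidden normalisation.** The difference $U_0-U_1$ is a slowly varying Gaussian field. Sampling from $p_1$ raises this field near each data point. Within the region that the algorithm can reach, the rise is almost indistinguishable from a change in the additive constant of $U_1$.

## 4 Optimality of the Energy Discrepancy Loss

In practice one prefers to minimise a fixed loss, ideally one that is convex in the energy. We now identify the best rate for such losses.

**Definition 2 (MCMC-free loss).** Given $x$, draw $\omega$ from a finite set, with a law that does not depend on the energy. An *MCMC-free loss with $M$ negative samples* is a function $\ell(x,\omega,U)$ such that:

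* it depends on $U$ only at $x$ and at $M$ or fewer further points determined by $(x,\omega)$;
* it is $C^2$ in $U\in\mathbb R^{\mathcal X}$ and unchanged when a constant is added to $U$;
* for every $U$, the expected loss under $x\sim p\propto e^{-U}$ is minimised at $U$.

With $\partial_f$ the derivative at $U$ in direction $f$, the *efficiency* of $\ell$ is

$$
\operatorname{eff}(\ell,U)=\inf_{f\text{ non-constant}}\frac{H(f)^2}{V(f)\operatorname{Var}_pf},\qquad H(f)=\mathbb E\,\partial_f^2\ell,\quad V(f)=\mathbb E(\partial_f\ell)^2 .
$$

The ratio is read as zero when $H(f)=0$. It is the Cramér–Rao bound divided by the sandwich variance in the model $U+\theta f$ at $\theta=0$.

**Theorem 2 (Efficiency of ED).** *On every space of Section 2, the loss (1) is a convex MCMC-free loss. Suppose that $|U(x)-U(y)|\le\kappa$ whenever $K(x,y)>0$, and let $A=1+4\kappa e^{\kappa+2}$. For all $t\ge1$ and $M\ge1$,*

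$$
\operatorname{eff}(\ell_{t,M},U)\ge\frac12\cdot\frac M{M+2e^{At}}\cdot\frac{4t}{\tau(p)+4t}.
$$

*In particular, $t=\max\{1,A^{-1}\log M\}$ gives efficiency at least $c_\kappa\min\{1,\log(2M)/\tau(p)\}$, with $c_\kappa>0$ depending only on $\kappa$.*

The proof in Appendix A.4 also shows that $V=H$. The bound therefore holds as a matrix inequality in models with any number of parameters. On binary data, it prescribes a flip probability of order $\log(2M)/d$. This agrees in scale with the value $0.001$ that Schröder et al. (2024) chose empirically for $d=784$.

**Theorem 3 (No convex loss does better).** *For every MCMC-free loss $\ell$ on $\{0,1\}^d$ with $M$ negative samples, there is a point $z$ such that the product distribution with energy $U(x)=|x-z|$ satisfies*

$$
\operatorname{eff}(\ell,U)\le C\,\frac{\log^2(2M)}d,\qquad\text{and}\qquad \operatorname{eff}(\ell,U)\le C\,\frac{\log(2M)}d\quad\text{if $\ell$ is convex in }U.
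$$

The proof is given in Appendix A.5. These energies have $\kappa=1$ and $\tau(p)=d$. Over $1$-Lipschitz energies with relaxation time $O(d)$, the minimax efficiency of convex losses is therefore of order $\min\{1,\log(2M)/d\}$, and ED attains it. The estimating equation of Section 3.1 reaches the larger order $\min\{1,\log^2M/d\}$ for $M\ge18$.

## 5 Related Work

**Efficiency of particular estimators.** Koehler et al. (2023) and Qin and Risteski (2024) relate score matching and pseudo-likelihood to the mixing of Markov processes. Glaser et al. (2024) prove near-optimality of long-run contrastive divergence. Ma and Collins (2018) show that ranking noise-contrastive estimation becomes efficient as $M\to\infty$ in a fixed model, and our consistency argument for (1) is of the same kind as theirs. These results concern specified estimators, whereas Theorem 1 covers all algorithms. The symmetry relation used for Theorem 3 appears in Dawid et al. (2012).

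**Parallel sampling.** The closest limitation result is that of Pozza and Zanella (2024). For log-concave targets, they show that multiple Gaussian random-walk proposals improve the spectral gap only polylogarithmically. Lower bounds on rounds are known for log-concave sampling (Zhou et al., 2024; Dogariu, 2026) and diffusion sampling (Kou and Wang, 2026). Risteski and Vuong (2026) prove cryptographic hardness of learning to sample. Such bounds do not settle our question, because a learner is given exact samples and need not produce any.

**Heat flows and polynomial filters.** The population part of Theorem 2 adapts the Gaussian argument of Chen et al. (2022) and Klartag and Ordentlich (2024). The negative samples in (1) form the star-shaped proposal of Tjelmeland (2004), and our use of Jensen's inequality follows analyses of iterated importance resampling (Andrieu et al., 2018). Chebyshev acceleration is classical (Golub and Varga, 1961).

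**Hidden graphs.** Random vertex names and locally tree-like exploration are ideas from Goldreich and Ron (2002) and Childs et al. (2003). We combine them with an embedding that controls the Gibbs sampler and a field that hides the normalising constant.

## 6 Conclusion and Limitations

For black-box EBMs, parallel evaluations replace sequential steps only at a polylogarithmic rate, and the remaining cost is paid in data. Among convex MCMC-free losses, energy discrepancy with a heat-equation perturbation already has the best worst-case order.

**Limitations:** The lower bounds are worst-case statements about evaluation access. They do not constrain methods that inspect the form of the energy, and we do not claim that they describe image data. The hard energies of Theorem 1 vary sharply between neighbouring states, unlike those of Theorem 3. The signed estimator has large constants and has not been tested. Numerical features are not treated.

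**Outlook:** Two gaps remain. The bounds of Theorem 1 differ by a factor $\min\{T,\log B\}$. We also do not know whether a non-convex loss can attain the rate of the signed estimating equation.

## A Proofs of the Main Results

### A.1 Proof of Proposition 1 and of the Upper Bound in Theorem 1

**The polynomial.** The Chebyshev recurrence gives $\sum_j|c_j|\le3^r$. Write $\lambda=\cos\vartheta$ with $\vartheta\in[0,\pi/2]$. Then

$$
\psi(\lambda)=1-\Big|\frac1{r+1}\sum_{a=0}^re^{\mathrm ia\vartheta}\Big|^2\le1 .
$$

Suppose $r\vartheta\le\pi$. The inequality $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$ gives

$$
\psi(\lambda)\ge\frac{2\vartheta^2}{\pi^2}\cdot\frac{r(r+2)}6\ge\frac{r^2(1-\lambda)}{15}.
$$

If $r\vartheta>\pi$, then $(r+1)\sin(\vartheta/2)\ge\sqrt2$, so $\psi(\lambda)\ge1/2$. Hence

$$
\tfrac1{15}\min\{1,r^2(1-\lambda)\}\le\psi(\lambda)\le1\qquad\text{on }[0,1]. \tag{2}
$$

**The moments.** The conditional mean follows from the definition. Every non-trivial eigenvalue $\lambda$ of $P^T$ satisfies $1-\lambda\ge\frac12\min\{1,T/\tau(p)\}$, so (2) gives the bound on $H$.

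For $j\le r$, (2) also gives $1-\lambda^j\le15\psi(\lambda)$. Thus

$$
\mathbb E\big(f(X_{jT})-f(x)\big)^2=2\langle f,(I-P^{jT})f\rangle_p\le30H(f).
$$

The copies are independent given $x$, so

$$
\mathbb E\Psi_f^2\le\|\psi(P^T)f\|_p^2+9^{-r}\Big(\sum_j|c_j|\Big)^230H(f)\le31H(f).
$$

This proves Proposition 1.

**The test.** Let $\bar p\propto e^{-U_0}+e^{-U_1}$. Then $\bar p=\alpha_0p_0+\alpha_1p_1$ with unknown weights $\alpha_j\ge1/(1+e)$. The ratio $\bar p/p_0$ is bounded above and below by constants, so $\tau(\bar p)\le C\tau$. Apply Proposition 1 to $\bar p$ and the computable function

$$
f=\frac{e^{-U_1}}{e^{-U_0}+e^{-U_1}}=\frac{\alpha_1p_1}{\bar p}.
$$

It satisfies $\operatorname{Var}_{\bar p}f\ge(\mathbb E_{\bar p}|f-\alpha_1|)^2\ge(2\alpha_0\alpha_1\varepsilon)^2$. Since $\mathbb E_{\bar p}\Psi_f=0$,

$$
\mathbb E_{p_1}\Psi_f=\frac{H(f)}{\alpha_1},\qquad \mathbb E_{p_0}\Psi_f=-\frac{H(f)}{\alpha_0},\qquad\mathbb E_{p_j}\Psi_f^2\le\frac{31H(f)}{\alpha_j}.
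$$

By Chebyshev's inequality, the sign of the sample mean of $\Psi_f$ errs with probability at most $31/(nH(f))$. Thus $n=\lceil C\varepsilon^{-2}(1+\tau/(r^2T))\rceil$ samples suffice.

Take $r=\lfloor\frac13\log_{18}B\rfloor$. We may assume $T\le\lceil\tau\rceil$. The number of evaluations is then at most $C\tau^2\varepsilon^{-2}B^{1/3}\le CB^{5/6}$. This is at most $B$, because the hypotheses force $B$ to be large. ∎

### A.2 Raising the Dimension

For a distribution $\mu$ on a cube $\{0,1\}^m$, define

$$
W_\mu(F)=\sum_{\{y,y'\}:\,|y-y'|=1}\min\{\mu(y),\mu(y')\}\big(F(y)-F(y')\big)^2 .
$$

Then $W_\mu/(2m)\le\mathcal E_\mu\le W_\mu/m$, and $W_\mu$ is concave in $\mu$. Product distributions satisfy $\operatorname{Var}_\mu\le W_\mu$ by the Efron–Stein inequality.

**Lemma 1.** *For $d\ge3m$ there is a map $\Phi:\{0,1\}^d\to\{0,1\}^m$ with fibres of equal size such that, for every positive distribution $\pi$, the distribution $p\propto\pi\circ\Phi$ has $\tau(p)\le C(d+\tau(\pi))$.*

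*Proof.* Split the coordinates into $3m$ parts whose sizes differ by at most one, and group the parts into $m$ blocks of three. Let $\Phi_l$ be the majority of the three parities in block $l$.

*Within a fibre.* Consider one block, with the uniform distribution on the set $D$ where the majority is even. The other level set is a translate of $D$. Write $D=D_1\cup D_2\cup D_3$, where on $D_i$ the two parts other than $i$ are even. Let $D_0$ be the set where all three parts are even.

On $D_i$, part $i$ ranges over a full cube. Hence

$$
v_i:=\mathbb E_{D_i}\operatorname{Var}(F\mid\text{other parts})\le2W_D(F).
$$

Restricting part $i$ to its even values at most doubles this conditional variance. Since $D_0$ is a product set, Efron–Stein gives $\operatorname{Var}_{D_0}F\le2\sum_iv_i$.

Let $F_i$ be the average of $F$ over the even values of part $i$. Then $\mathbb E_{D_i}(F-F_i)^2\le2v_i$ and $\mathbb E_{D_i}(F_i-\mathbb E_{D_0}F)^2\le\operatorname{Var}_{D_0}F$. It follows that $\operatorname{Var}_DF\le CW_D(F)$. Applying Efron–Stein across blocks yields

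$$
\mathbb E_p\operatorname{Var}(F\mid\Phi)\le CW_p(F).
$$

*Between fibres.* Let $\bar F(z)=\mathbb E[F\mid\Phi=z]$, and let $z,z'$ differ only in coordinate $l$. Consider the cube edges inside $\Phi^{-1}\{z,z'\}$ whose direction lies in block $l$. There are at least $(d/2m)2^{d-m}$ of them, and each has weight at least $2^{m-d}\min\{\pi(z),\pi(z')\}$ in $W_p$.

The means of $F$ on two adjacent parity patterns of block $l$ differ by the average increment over a constant fraction of these edges. Any two patterns are at most three steps apart. So $(\bar F(z)-\bar F(z'))^2$ is at most $C$ times the mean squared increment on these edges. Each cube edge belongs to exactly one pair $\{z,z'\}$, whence $W_\pi(\bar F)\le C(m/d)W_p(F)$.

The law of total variance now gives $\operatorname{Var}_pF\le C(1+\tau(\pi)/d)W_p(F)$. ∎

The lift preserves total variation distances. Its samples and evaluations can be simulated from those on $\{0,1\}^m$. It therefore suffices to construct hard instances in dimension $m\le d/3$, with relaxation time a small multiple of $\tau$.

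### A.3 Proof of the Lower Bound in Theorem 1

Terms $o(1)$ vanish as $\tau\to\infty$, uniformly in the other parameters. The hypotheses force $\tau$ to be large. For constants $C_1$ large and $c_1$ small, set

$$
m=\lceil C_1\log B\rceil,\quad b=\min\big\{T+1,\lceil C_1\sqrt{(T+1)\log B}\,\rceil\big\},\quad L=\Big\lfloor\frac{c_1\sqrt\tau}{mb}\Big\rfloor,\quad\theta=200\varepsilon .
$$

The pair $U_0=0$, $U_1=5\varepsilon x_1$ and Pinsker's inequality show that $n^*\ge c/\varepsilon^2$. It remains to prove $n^*\ge cL^2/\theta^2$ when $L\ge1$. We may assume that $n\le\tau/\varepsilon^2\le B$, and that the algorithm respects its budgets whatever answers it receives.

**Step 1: the graph and the field.** Let $G_0$ be a $3$-regular graph with $h\asymp(\tau/\varepsilon)^{12}$ vertices and spectral gap at least $c$. Form $G_1$ by inserting a path of $\Lambda=(L+1)(2b+1)$ new vertices into every edge. Cut each inserted path into consecutive *cells* $0,\dots,L$ of $2b+1$ vertices. The graph $G_1$ has at most $B^4$ vertices.

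Attach independent standard Gaussians $\xi_a$ to the vertices $a$ of $G_0$, and put $g(a)=\xi_a$. On cell $j$ of the path from $a$ to $a'$, put

$$
g=\cos\Big(\frac{\pi j}{2L}\Big)\xi_a+\sin\Big(\frac{\pi j}{2L}\Big)\xi_{a'} .
$$

Every value of $g$ is standard Gaussian. Adjacent cells have correlation $\rho=\cos(\pi/2L)$.

Form a random multigraph $G$ by replacing each vertex of $G_1$ with a fibre of $N$ vertices, where $N\asymp B^{C_2}$ is even and $C_2\ge3$. Replace each edge of $G_1$ by a uniform perfect matching between its two fibres. Inside each fibre, add three uniform perfect matchings. All matchings are independent. The *position* of a vertex of $G$ is the vertex of $G_1$ below it, and it inherits the value of $g$ there. All degrees are $5$ or $6$.

By Friedman (2008), the union of three independent uniform perfect matchings on $N$ points has second adjacency eigenvalue at most $2.9$ with probability $1-O(N^{-\gamma})$, for some $\gamma>0$. Fix $C_2$ so that this holds in every fibre with probability $1-o(1)$. The constant $C_1$ is chosen after $C_2$. On this event, every function $F$ on $G$ satisfies

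$$
\min_{u\in\mathbb R}\sum_v(F(v)-u)^2\le C\Lambda^2\sum_{vv'\in E(G)}(F(v)-F(v'))^2 . \tag{3}
$$

Indeed, the same inequality holds on $G_1$, by the spectral gap of $G_0$ and Cauchy–Schwarz along the inserted paths. Apply it to the fibre averages of $F$. Jensen's inequality on the matchings bounds their increments, and the spectral gaps of the fibres bound the deviations from them.

**Step 2: the energies.** Give each vertex $v$ of $G$ an independent uniform *name* $z(v)\in\{0,1\}^m$. The *subcube* of an edge is the smallest subcube containing the names of its endpoints.

Two names are within distance $m/4$ with probability at most $e^{-m/8}$. The subcubes of two vertex-disjoint edges meet with probability $(7/8)^m$. With probability $1-o(1)$, neither happens anywhere in $G$.

Let $e=(v,v')$ be an oriented edge whose names differ in $k$ coordinates. Define a distribution $\mu_e$ on its subcube as follows. Draw $j\in\{0,\dots,k\}$ with probability

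$$
\nu_j\propto\big((j+1)(k-j+1)\big)^{-1/2},
$$

and flip in $z(v)$ a uniform $j$-subset of those $k$ coordinates.

To obtain full support, fix a vertex $v_*$ above a vertex $a_*$ of $G_0$. Add a symbol $*$ with tail $v_*$, and let $\mu_*$ flip each bit of $z(v_*)$ independently with probability $1/(2m)$. Let $E$ consist of $*$ and all oriented edges. Define

$$
e^{-U_0}=\sum_{e\in E}\mu_e,\qquad e^{-U_1}=\sum_{e\in E}\exp\big(\theta f(\operatorname{tail}e)\big)\,\mu_e . \tag{4}
$$

In *world $0$*, we set $f=g$ and draw the data from $p_0$. In *world $1$*, we set $f=g-\theta$ and draw the data from $p_1$.

**Step 3: the pair is admissible with probability $1-o(1)$.**

*Bounded difference.* With probability $1-o(1)$ we have $\max|g|\le C\sqrt{\log h}$. Since $\varepsilon\le1/\log\tau$, this gives $|U_0-U_1|\le\theta\max|f|=o(1)$.

*Relaxation time.* For $e=(v,v')$, flip the $k$ differing coordinates in uniform order. This gives a path $Y_0=z(v),\dots,Y_k=z(v')$. The step $(Y_i,Y_{i+1})$ is uniform among the edges between levels $i$ and $i+1$. These have equal weights in $W_{\mu_e}$, with total

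$$
w_i=\min\{\nu_i(k-i),\,\nu_{i+1}(i+1)\}\ge c\sqrt{\min\{i+1,k-i\}/k}.
$$

Hence $\sum_i1/w_i\le Cm$. By Cauchy–Schwarz, for every $j$,

$$
\mathbb E\big(F(Y_j)-F(Y_0)\big)^2\le CmW_{\mu_e}(F).
$$

This bounds both $\mathbb E_{\mu_e}(F-F(z(v)))^2$ and $(F(z(v'))-F(z(v)))^2$. The product distribution $\mu_*$ has mass at least $1/2$ at $z(v_*)$, so $\mathbb E_{\mu_*}(F-F(z(v_*)))^2\le3W_{\mu_*}(F)$. Combining these bounds with (3) and the concavity of $W$ gives

$$
\operatorname{Var}_{p_0}F\le\frac{Cm\Lambda^2}{|E|}\sum_{e\in E}W_{\mu_e}(F)\le Cm\Lambda^2W_{p_0}(F).
$$

Thus $\tau(p_0)\le Cm^2\Lambda^2\le Cc_1^2\tau$. For small $c_1$, the relaxation time after applying Lemma 1 is at most $\tau$.

*Separation.* Let $p_j'$ be the distribution obtained by dropping $*$ from (4). It is within $C/|E|$ of $p_j$ in total variation, which is both $o(\varepsilon)$ and $o(1/n)$.

A standard Gaussian exceeds $1$ with probability above $0.158$. By Chebyshev's inequality, with probability $1-o(1)$, at least a fraction $0.024$ of the edges $aa'$ of $G_0$ have $\xi_a,\xi_{a'}\ge1$. Let $D_+$ be the union of the subcubes of all edges whose tail lies above one of the corresponding inserted paths. Then $p_0'(D_+)\ge0.02$.

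Subcubes meet only when their edges share a vertex, and $g\ge1$ within distance two of these paths. So $p_1'/p_0'\ge e^\theta/Z$ on $D_+$, where $Z$ is the degree-weighted average of $e^{\theta g}$. Symmetrically, $p_1'/p_0'\le e^{-\theta}/Z$ on a set $D_-$ of $p_0'$-mass at least $0.02$. Using $D_+$ if $Z\le1$ and $D_-$ otherwise,

$$
\operatorname{TV}(p_0',p_1')\ge0.02(1-e^{-\theta})\ge2\varepsilon .
$$

**Step 4: evaluations reduce to exploring a forest.** At a cost of $o(1)$, draw the data in world $j$ from $p_j'$. Equivalently, draw *roots* $v_1,\dots,v_n$ with probability proportional to $\deg(v)e^{j\theta g(v)}$, choose a uniform outgoing edge $e_i$ at each, and sample from $\mu_{e_i}$. Count $v_*$ as one more root.

An *explorer* initially knows the roots. It sees the degree and the value of $f$ at each known vertex, but not its position. *Expanding* a known vertex makes its neighbours known, listed in uniformly random order. Names are independent of the graph, the field and the roots, so the names of known vertices count as the explorer's own randomness.

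The explorer simulates the algorithm. It first expands the roots and generates the data. In each round, for each query $y$, it expands the vertex whose name is nearest to $y$ among those known at the start of the round. It answers with the sums (4), restricted to $*$ and the edges that have an expanded endpoint. It comes to know at most $B'=21B$ vertices, each within $T+1$ steps of a root.

Reveal the matchings at a vertex only when that vertex becomes known. Each root and each newly revealed edge hits a previously encountered vertex with probability $O(B/N)$. With probability $1-O(B^2/N)=1-o(1)$, no such collision occurs.

A simulated answer is wrong only if $y$ lies in the subcube of an edge with no expanded endpoint. There are three cases, according to how many endpoints were known at the start of the round.

* If both were known, a collision has occurred.
* If neither was known, their names are independent of $y$. The probability is $(3/4)^m$.
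* If only $v$ was known, then $v$ was not the chosen nearest vertex, so $|y-z(v)|\ge m/8$ when the names are separated. The other name must agree with $y$ wherever $z(v)$ does not. The probability is at most $2^{-m/8}$.

A union bound over the $B|E|$ pairs of queries and edges shows that the simulation is exact with probability $1-o(1)$.

Until a collision occurs, the exploration can be coupled exactly with the following *tree model*. Each root has its own infinite tree. The neighbours of a vertex occupy each adjacent position once and its own position three times. The children of each vertex are ordered uniformly and independently. We work in this model from now on.

**Step 5: each root reveals at most two values.** Call a tree vertex *central* if its position is the midpoint of a cell. We claim that, with probability $1-o(1)$, no known central vertex has a known descendant outside its cell. Leaving the cell takes at least $b+1$ steps, so the claim is immediate if $b=T+1$.

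Otherwise, fix a tree vertex $u$, specified by its root and its sequence of child indices. Condition on $g$, the root positions, the explorer's randomness, and all orderings except those at $u$ and its descendants. This determines whether $u$ is central and whether it becomes known. Suppose both hold.

Consider a modified run in which every descendant of $u$ is reported to have the same degree and value as $u$. Under the conditioning, this run is deterministic, and it meets at most $B'$ descendants of $u$. The real run agrees with it until a descendant outside the cell becomes known. It therefore suffices to bound the probability that a *fixed* sequence of at most $T+1$ child indices leaves the cell.

Let $s_k\in\{-1,0,1\}$ be the displacement at step $k$. Let $s_0$ be the displacement into $u$, or $0$ if $u$ is a root. Inside the cell, a non-root vertex entered by $s_{k-1}$ has children with displacements $\{1,-1,0,0,0\}$, less one copy of $-s_{k-1}$. Hence $\mathbb E[s_k\mid\text{past}]=s_{k-1}/4$, and this also holds at a root. Up to the exit time,

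$$
\sum_{i=1}^k\Big(s_i-\frac{s_{i-1}}4\Big)=\frac34\sum_{i=1}^ks_i+\frac{s_k-s_0}4
$$

is a martingale with increments at most $5/4$ in absolute value. At exit its absolute value is at least $3b/4$. By Azuma's inequality, exit has probability at most $2\exp(-b^2/(6(T+1)))$. Summing over descendants and known vertices $u$ gives failure probability at most $2B'^2B^{-C_1^2/6}=o(1)$. This proves the claim.

On the event of the claim, a root between the midpoints of two adjacent cells reveals only those two cells. Write $g_i$ for the value at $v_i$ and $g_i'$ for the value on the other cell. Any other root lies between a vertex $a$ of $G_0$ and the nearest midpoints. It reveals only $g_i=\xi_a$, and we omit $g_i'$.

Up to probability $o(1)$, the output is thus a function of the root positions, independent randomness, and the corresponding values

$$
f(v_*),\qquad(f_i,f_i')_{i\le n}. \tag{5}
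$$

The function is the same in both worlds.

**Step 6: these values carry little information.** Let $\mathbb P_j$ be the joint law of $\xi$ and the root positions in world $j$. Under $\mathbb P_0$ they are independent, and

$$
\frac{d\mathbb P_1}{d\mathbb P_0}=\tilde Z^{-n}\prod_{i=1}^ne^{\theta g_i-\theta^2/2},\qquad\tilde Z=e^{-\theta^2/2}Z .
$$

We have $\mathbb E\tilde Z=1$. Also $\operatorname{Var}\tilde Z=O(1/h)$, because each term of the average is independent of all but an $O(1/h)$ fraction of the others.

Associate with each position the endpoints of its edge in $G_0$, or the position itself if it belongs to $G_0$. Let $\mathcal A$ be the event that these sets are pairwise disjoint for $v_*,v_1,\dots,v_n$. When $\theta\max|g|\le1$, the root distribution in world $1$ is at most $e^2$ times that in world $0$. So $\mathcal A$ has probability $1-O(n^2/h)-o(1)=1-o(1)$ in both worlds.

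Define the measure

$$
\tilde{\mathbb P}=\mathbf 1_{\mathcal A}\prod_{i=1}^ne^{\theta g_i-\theta^2/2}\cdot\mathbb P_0 .
$$

Its total mass is $\mathbb P_0(\mathcal A)\le1$. The event $\mathcal A\cap\{|\tilde Z-1|\le h^{-1/4}\}$ has $\mathbb P_1$-probability $1-o(1)$. On it, $d\tilde{\mathbb P}/d\mathbb P_1=\tilde Z^n=1+o(1)$, since $nh^{-1/4}=o(1)$. Therefore $\|\tilde{\mathbb P}-\mathbb P_1\|_1=o(1)$.

On $\mathcal A$, the root positions have the same law under $\tilde{\mathbb P}$ and $\mathbb P_0$. Given these positions, the pairs $(g_i,g_i')$ are independent Gaussians. The tilt preserves their covariance and moves their mean from $0$ to $(\theta,\theta\rho)$.

In world $1$ we have $f=g-\theta$. So the pairs in (5) have mean $(0,-\theta(1-\rho))$, and $f(v_*)$ has mean $-\theta$. In world $0$ all means vanish. The conditional Kullback–Leibler divergence between the two laws of (5) is at most

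$$
\frac{\theta^2}2+n\,\frac{\theta^2(1-\rho)^2}{2(1-\rho^2)}=\frac{\theta^2}2\Big(1+n\tan^2\frac\pi{4L}\Big)\le\frac{\theta^2}2\Big(1+\frac n{L^2}\Big).
$$

A successful algorithm distinguishes the worlds with advantage at least $1/3-o(1)$. Since $\theta=o(1)$, Pinsker's inequality forces $n\ge cL^2/\theta^2$. ∎

### A.4 Proof of Theorem 2

**The loss is a conditional likelihood.** Put $x_0=x$. By the symmetry of $q_t$, the joint law of $(y,x_0,\dots,x_M)$ is $p(x_0)\prod_{j=0}^Mq_t(x_j|y)$. After a uniform shuffle, the posterior probability $\pi_j$ that entry $j$ is the data point is proportional to $p(x_j)$. The loss (1) is the negative log-likelihood of that index. It is therefore convex and minimised in expectation at the truth, and $V(f)=H(f)=\mathbb E\operatorname{Var}_\pi f$. Equivalently,

$$
H(f)=\frac M2\,\mathbb E\big[\pi_1(f(x_0)-f(x_1))^2\big].
$$

Let $p_t=q_tp$ and $u(x)=p(x)/p_t(y)$. Given $y$, each of $u(x_1),\dots,u(x_M)$ has mean one. Jensen's inequality gives

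$$
\mathbb E[\pi_1\mid y,x_0,x_1]\ge\frac{u(x_1)}{M+u(x_0)+u(x_1)} .
$$

Let $Y\sim p_t$. Let $X,X'$ be independent draws from the posterior given $Y$, and put $\Delta=f(X)-f(X')$. Then

$$
H(f)\ge\frac12\,\mathbb E\Big[\frac{M\Delta^2}{M+u(X)+u(X')}\Big],\qquad\frac12\mathbb E\Delta^2=\mathbb E\operatorname{Var}(f(X)\mid Y). \tag{6}
$$

**Truncation.** Let $J\sim\text{Poisson}(t)$ be the number of $K$-steps from $X$ to $Y$. Let $(X',J')$ be a conditionally independent copy of $(X,J)$ given $Y$. The Lipschitz condition gives $K^jp\le e^{\kappa j}p$, and $p_t\ge e^{-t}p$ always holds. Consequently,

$$
u(X)\le e^{t+\kappa J},\qquad\mathbb P(J=j\mid Y)\le\frac{(te^\kappa)^j}{j!},\qquad\mathbb P(J=0\mid Y)\ge e^{-te^\kappa}.
$$

Put $\Gamma f(x)=\sum_yK(x,y)(f(y)-f(x))^2$ and $D=\mathbb E_p\Gamma f$. Cauchy–Schwarz along the path gives

$$
\mathbb E\big[(f(X)-f(Y))^2\mid J=j\big]\le j^2e^{\kappa j}D .
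$$

Let $a=4e^{\kappa+2}$ and $\mathcal G=\{J,J'\le at\}$. The event $\{J=1,J'=0\}$ shows that $\mathbb E[\Delta^2;\mathcal G]\ge te^{-t-te^\kappa}D$. On the other hand, $\Delta^2\le2(f(X)-f(Y))^2+2(f(X')-f(Y))^2$, so

$$
\mathbb E[\Delta^2;\mathcal G^c]\le e^{-at}\,\mathbb E\big[\Delta^2e^{J+J'}\big]\le4De^{-at}\,\mathbb E\big[J^2e^{(\kappa+1)J}\big]e^{te^{\kappa+1}}\le4De^{-2te^{\kappa+2}} .
$$

For $t\ge1$ this is at most $\mathbb E[\Delta^2;\mathcal G]$. On $\mathcal G$, both $u(X)$ and $u(X')$ are at most $e^{At}$. Hence (6) gives

$$
H(f)\ge\frac12\cdot\frac M{M+2e^{At}}\;\mathbb E\operatorname{Var}(f(X)\mid Y). \tag{7}
$$

**Decay along the heat flow.** Every function $F$ satisfies $\Gamma(q_sF)\le q_s\Gamma F$. For uniform and cyclical coordinates, the heat flow commutes with translations on a product of cyclic groups, and this is Jensen's inequality. An ordinal coordinate is the folding of a cycle of length $2S_k$, and lifting functions to that cycle commutes with both $R$ and $\Gamma$. It follows that

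$$
q_sF^2-(q_sF)^2=\int_0^sq_v\Gamma(q_{s-v}F)\,dv\le s\,q_s\Gamma F .
$$

Since $\mathbb E_p\Gamma F\ge4\mathcal E_p(F)$, the law of total variance yields

$$
\operatorname{Var}_{p_s}F\le\big(\tau(p)/4+s\big)\,\mathbb E_{p_s}\Gamma F .
$$

For the posterior mean $F_s=q_s(fp)/p_s$, differentiation gives

$$
\frac d{ds}\operatorname{Var}_{p_s}F_s=\mathbb E_{p_s}\big[2F_sRF_s-R(F_s^2)\big]=-\mathbb E_{p_s}\Gamma F_s\le-\frac{\operatorname{Var}_{p_s}F_s}{\tau(p)/4+s}.
$$

Integrating, we obtain $\mathbb E\operatorname{Var}(f(X)\mid Y)\ge\frac{4t}{\tau(p)+4t}\operatorname{Var}_pf$. Together with (7) and $V=H$, this proves the theorem. ∎

### A.5 Proof of Theorem 3

Let $s(x,U)=\mathbb E_\omega\ell(x,\omega,U)$, and write $\partial_y$ for the derivative in $U(y)$. The minimising property gives $\sum_xe^{-U(x)}\partial_ys(x,U)=0$ for all $U$. Differentiating this identity shows that the quadratic form $H$ has matrix

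$$
H(x,y)=p(x)\,\partial_ys(x,U).
$$

This matrix is symmetric and positive semidefinite, with zero row sums. Moreover $H(f)=\operatorname{Cov}(f(x),\partial_f\ell)$, so $H(f)^2\le V(f)\operatorname{Var}_pf$.

**Lemma 2.** *If $\ell$ is convex in $U$, then $H(x,y)\le0$ for $x\ne y$.*

*Proof.* Fix $y$. By convexity, the slope

$$
a_x=\lim_{v\to\infty}s(x,U+v\mathbf 1_y)/v\in(-\infty,\infty]
$$

does not depend on $U$, and $\partial_ys(x,U)\le a_x$. Let $p^v$ be the distribution with energy $U+v\mathbf 1_y$. Comparing with the zero energy gives

$$
\sum_xp^v(x)\,s(x,U+v\mathbf 1_y)\le\max_xs(x,0).
$$

Divide by $v$ and let $v\to\infty$. The term $x=y$ has non-negative lower limit, since $p^v(y)\to0$ and convex functions have affine minorants. Thus $\sum_{x\ne y}e^{-U(x)}a_x\le0$ for every $U$. This forces $a_x\le0$ for all $x\ne y$. ∎

**Efficiency is bounded by a condition number.** Over functions of unit variance, let $\lambda=\min H$ and $\sigma^2=\max V$, attained at $f_1$ and $f_2$. Then $H(f)\le\sigma\operatorname{Var}_pf$ for all $f$. If $\lambda=0$ the efficiency vanishes, so assume $\lambda>0$. We claim that

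$$
\operatorname{eff}(\ell,U)\le64\lambda/\sigma. \tag{8}
$$

Since the efficiency is at most one, we may assume $\lambda/\sigma\le1/4$. Both functions $f=f_1\pm\sqrt{\lambda/\sigma}\,f_2$ have $H(f)\le4\lambda$ and $\operatorname{Var}_pf\ge1/4$. By the parallelogram law, one of them has $V(f)\ge\lambda\sigma$. This proves (8).

**Distant negative samples are negligible.** Let $b_k$ be the expected number of negative samples $y$ with $|x-y|=k$ and $p(y)\ge p(x)$. Choose $z$ uniformly. Then $x\oplus z$ has independent coordinates and is independent of $(x,\omega)$. For a negative sample at distance $k$,

$$
\mathbb E\Big[\sqrt{p(y)/p(x)}\,\Big|\,x,\omega\Big]=\beta^k,\qquad\beta=\frac1{\cosh(1/2)}<1 .
$$

By Markov's inequality, $\mathbb E_z\sum_k\beta^{-k}b_k\le M$. Fix $z$ such that $b_k\le M\beta^k$ for every $k\ge1$.

Let $h_k=\sum_{|x-y|=k}|H(x,y)|$. By symmetry, pairs with $p(y)\ge p(x)$ account for at least half of this sum. Also $V(\mathbf 1_y)\le\sigma^2p(y)$. Cauchy–Schwarz gives, for $k\ge1$,

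$$
h_k\le2\Big(\sum_yV(\mathbf 1_y)\Big)^{1/2}b_k^{1/2}\le2\sigma\sqrt{M\beta^k}.
$$

Hence $\sum_{k>r}k^2h_k\le\sigma$ for $r=\lceil C\log(2M)\rceil$.

**Convex losses.** By Lemma 2, $\sum_{k\ge1}h_k=\sum_xH(x,x)\le\sigma$. The coordinate functions $x_i$ have constant variance, so

$$
cd\lambda\le\sum_{i=1}^dH(x_i)=\frac12\sum_{k\ge1}kh_k\le\frac{(r+1)\sigma}2 .
$$

With (8), this gives efficiency at most $C\log(2M)/d$.

**General losses.** Let $F(x)=\sum_ix_i$ and

$$
\varphi(\vartheta)=\sum_{x,y}H(x,y)\cos\big(\vartheta(F(x)-F(y))\big)=H(\cos\vartheta F)+H(\sin\vartheta F)\in[0,\sigma].
$$

The terms with $|x-y|\le r$ form a trigonometric polynomial of degree at most $r$, bounded by $2\sigma$. By Bernstein's inequality, its second derivative is at most $2\sigma r^2$. The remaining terms contribute at most $\sigma$ to $\varphi''(0)$. Therefore

$$
cd\lambda\le2H(F)=\varphi''(0)\le3\sigma r^2,
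$$

and (8) gives efficiency at most $C\log^2(2M)/d$. ∎
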